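# Isostatic jamming outside the hard-sphere class: the replica solution of the multibody perceptron at zero margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean field models that are glassy and isostatic at their SAT-UNSAT threshold are expected to share the critical exponents of jammed spheres. We test this on a scale invariant problem: random homogeneous inequalities of degree $k\ge2$, that is, the multibody perceptron at zero margin. Our results are theorems about the zero temperature replica formula of this model, which we take as the starting point. They use no scaling ansatz and no assumption on the pattern of replica symmetry breaking. We prove that the threshold is isostatic and fullRSB, but is not in the class of spheres. The excess of contacts grows with the power $2/3$ of the pressure instead of $1/2$. At jamming, the $n$-quantiles of gaps and forces obey $h(n)\asymp\sqrt n\,f(n)$ instead of $h(n)\asymp nf(n)$. If the gap and force exponents exist, which we do not prove, they satisfy $\gamma=(1-\theta)/(3+\theta)$, with $1/5\le\gamma<1/3$ and $0<\theta\le1/3$. At small positive margin the threshold is hypostatic, and we describe the crossover.

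## I. Introduction

A jammed packing of spheres has one contact per degree of freedom. Under compression, the number of contacts grows as the square root of the pressure [1]. Small gaps and small forces have densities $h^{-\gamma}$ and $f^{\theta}$, and marginal mechanical stability requires $\gamma=1/(2+\theta)$ [2]. The infinite dimensional solution, with full replica symmetry breaking (fullRSB), gives $\gamma\approx0.41269$ and $\theta\approx0.42311$ [3].

Franz and Parisi found the same exponents in the perceptron with negative margin [4]. Franz, Parisi, Sevelev, Urbani and Zamponi worked out its phase diagram [5]. They conjectured that one scaling solution describes a large class of non-convex constraint satisfaction problems, cited multibody perceptrons in support, and asked which features could produce other classes. The sphere exponents have since been reported in multilayer networks [6,7]. Non-spherical particles behave differently, but they are hypostatic and their distributions are regular [8]. For the sphere class, Parisi and Zamponi derived $\gamma=1/(2+\theta)$ from the scaling equations [9]. A preprint by OpenAI establishes the exponents for the microscopic linear perceptron at margin $-1$ [10].

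Our question comes from Appendix D of [5]. There the relation between $\gamma$ and $\theta$ is traced to the Lagrange multiplier of the spherical constraint, whose leading term is the margin times the pressure. *What happens when this term vanishes and the problem is still non-convex?* The linear perceptron cannot tell, because it becomes convex at zero margin. The multibody perceptron does not. Its zero margin point is also singled out by a symmetry, since the constraints are then invariant under dilations.

We answer the question within the replica solution. The mechanism is an exact sum rule for the weight $W$ of the constraints that are undecided between gap and contact. In terms of the scale dependent susceptibility $\Lambda$ and the margin $\sigma$, at jamming it reads schematically

$$W\simeq-C_1\sigma\Lambda+C_2(k-1)\Lambda^2 .$$

The first term produces the sphere class. At $\sigma=0$ the second takes over, and we prove that it produces a different isostatic scaling.

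Two things are not proved here. One is that the replica formula describes the thermodynamic limit for $k\ge2$. The other is that the distributions have limiting exponents. We bound them between powers that exclude the sphere values, and we determine the ratio of their quantiles up to constants.

Several tools are borrowed. The diffusion associated with the Parisi equation is standard [11]. The test function $w(1-w)$ used below comes from [9]. The plan of excluding plateaus of the order parameter, and then comparing the masses of small gaps and forces with the susceptibility, parallels [10], where these masses are of order $\Lambda$.

Sec. II defines the model and derives the sum rule. Sec. III states and proves the critical behavior. Two sets of bounds are proved in the appendices.

## II. The model and its basic equations

### A. Ground state energy

The variables satisfy $\vec X\cdot\vec X=N$. The $\alpha N$ gaps and the energy are

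$$h_\mu=N^{-k/2}\sum_{i_1,\dots,i_k}\xi^\mu_{i_1\dots i_k}X_{i_1}\cdots X_{i_k}-\sigma,\qquad H=\frac12\sum_\mu(h_\mu)_-^2,$$

with independent standard Gaussian $\xi$ and $k\ge2$. The gaps at two points of overlap $q$ have covariance $q^k$. The replica computation is therefore that of [5], with $q^k$ in place of $q$ in the constraint term. General covariances are treated in [7], whose equations for a wide tree committee machine with quadratic activation give the case $k=2$.

At zero temperature the order parameter consists of a number $\chi\ge0$ and a nondecreasing integrable function $y\ge0$ on $[0,1)$. We use $q$ and $t=q^k$ interchangeably as arguments, and set

$$\tau=1-t,\qquad\nu=\frac{dt}{dq},\qquad\eta=1-\frac1k,$$

$$\lambda=\chi+\int_q^1y\,dq',\qquad\Lambda=\delta+k\chi+\int_t^1y\,dt'.$$

Here $\delta=1$ until Sec. III B, where we rescale. Since $\nu$ and $y$ both increase, Chebyshev's integral inequality gives $\Lambda\ge\delta+\lambda$.

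Dots denote $t$-derivatives, and primes on functions denote derivatives in $u=-h$. The Parisi equation and the ground state energy are

$$\dot\Psi+\tfrac12(\Psi''-y\Psi'^2)=0,\qquad\Psi(1,u)=\frac{u_+^2}{2\Lambda(1)},\tag{1}$$

$$e(\alpha,\sigma)=\sup_{\chi,y}\mathcal E,\qquad\mathcal E=\alpha\Psi(0,\sigma)-\frac12\int_0^1\frac{dq}{\lambda}.\tag{2}$$

All our results concern Eq. (2). As usual, Eq. (1) is solved by Gaussian convolutions for stepwise $y$ and by continuity otherwise. The solution is smooth in $u$ for $t<1$.

### B. Gaps, forces and contacts

Define

$$F=\Psi',\quad m=\Lambda F,\quad G=m-u,\quad w=m',\quad\omega=w(1-w),\quad r=y/\Lambda .$$

Monotonicity of $y$ gives $r\le1/\tau$. Let $u_t$ solve $du_t=-rm\,dt+dB_t$ with $u_0=\sigma$. Its density obeys

$$\dot P=\tfrac12P''+r(mP)',\tag{3}$$

and we write $\langle\,\cdot\,\rangle=\alpha\int du\,P(t,u)\,(\cdot)$. With $\mathcal L=\partial_t+\frac12\partial_u^2-rm\,\partial_u$, differentiation of Eq. (1) gives

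$$\mathcal LF=\mathcal LG=0,\qquad\mathcal Lw=-r\omega,\qquad\mathcal Lw'=r(3w-1)w'.\tag{4}$$

By the maximum principle, $0<w<1$ and $w'\ge0$ for $t<1$.

Let $z=u/\sqrt\tau$, and let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function. Appendix A shows that, for every order parameter,

$$\phi(z)+z\Phi(z)\le\frac m{\sqrt\tau}\le\frac{\phi(z)}{\Phi(-z)},\qquad mG\le\tau,\qquad|w-1_{z>0}|\le\frac4{z^2},\tag{5}$$

$$\tau w'^2\le\tfrac32\omega^{3/2}\le\omega.\tag{6}$$

As in [5], a constraint with $u_1<0$ has gap $-u_1$, and one with $u_1>0$ is a contact with force $\delta u_1/\Lambda(1)$. The gap and the force are thus the final values of the nonnegative martingales $G$ and $\delta F$. The isostaticity index and the pressure are

$$c=\alpha\,\mathbb P(u_1>0),\qquad p=\delta F(0,\sigma).$$

The numbers of small gaps and small forces per degree of freedom are

$$\mathcal N_g(h)=\alpha\,\mathbb P(0<\text{gap}\le h),\qquad\mathcal N_f(f)=\alpha\,\mathbb P(0<\text{force}\le pf).$$

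Their generalized inverses are the quantiles $h(n)$ and $f(n)$.

By Eq. (3), $\Lambda\sup_uP$ is nonincreasing, so $u_1$ has no atom. Hence $\langle w\rangle$ decreases to $c$ as $t\to1$, and

$$W=\langle\omega\rangle$$

tends to zero.

### C. Variational equations

Integrating the first bounds of Eq. (5) in $u$ shows that $\Lambda(0)\Psi(0,\sigma)$ lies between two positive continuous functions of $\sigma$. In particular $\mathcal E\le(C_\sigma\alpha-\frac12)/\Lambda(0)$. Taking $y=0$ shows that $e\ge0$ and that $e$ grows linearly at large $\alpha$. So $e$ is a finite convex function of $\alpha$ that vanishes exactly on an interval $(0,\alpha_J(\sigma)]$. From now on $e>0$.

Set

$$U=\langle F^2\rangle,\quad A=\langle\Psi''\rangle,\quad Q=\langle\Psi''^2\rangle,\quad K=\frac1\nu\int_0^q\frac{dq'}{\lambda^2},\quad\Theta=\nu\lambda,\quad\Delta=\Lambda-\Theta .$$

These satisfy

$$\dot U=Q,\quad\dot A=yQ,\quad\dot K=\frac1{\Theta^2}-\frac{\eta K}t,\quad\dot\Theta=-y+\frac{\eta\Theta}t,\quad\Delta=\delta+\int_t^1\frac{\eta\Theta}{t'}dt'.\tag{7}$$

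Differentiate Eq. (1) in a direction $(\tilde\Lambda,\tilde y)$ and apply Itô's formula. The variation of $-2\alpha\Psi(0,\sigma)$ is

$$U(1)\tilde\Lambda(1)+\int_0^1U\tilde y\,dt=U(0)\tilde\Lambda(0)+\int_0^1Q\tilde\Lambda\,dt.\tag{8}$$

**Existence of a maximizer –** Along a maximizing sequence $\Lambda(0)$ is bounded. The concave functions $\lambda$ therefore converge on $[0,1)$ along a subsequence, and so does $\Lambda=\Theta+\Delta$. Since $U(0)$ and $Q$ are bounded, Eq. (8) shows that $\Psi(0,\sigma)$ converges. By Fatou's lemma the limit is a maximizer.

**Stationarity –** Let $D(t)=\int_t^1(U-K)dt'$. The variation of $2\mathcal E$ is $k\tilde\chi\dot D(1)-\int D\,d\tilde y$, where $d\tilde y$ includes the atom $\tilde y(0)$. Increasing $\chi$ gives $K(1)\le U(1)<\infty$. Adding a step to $y$ gives $D\ge0$. Rescaling $\lambda$ then gives $\chi\dot D(1)=\int D\,dy=0$.

We must have $\chi>0$. Otherwise $K(1)<\infty$ would force $y$ to be unbounded, so zeros of $\dot D$ would accumulate at $1$. This is impossible, because $\ddot D=\dot K-Q$ would tend to $+\infty$. Writing $\mathcal S$ for the support of $dy$ in $(0,1)$, we obtain

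$$D\ge0,\qquad D=\dot D=0\ \text{ on }\mathcal S\cup\{1\}.\tag{9}$$

Finally, $\mathcal E$ is homogeneous of degree $-1$ in $(\delta,\lambda)$, and $\partial_\delta\mathcal E=-U(1)/2$. Hence $2e=\delta^2U(1)$. We put $\zeta=\delta/(k\chi)$.

### D. A sum rule

Let

$$\mu=\alpha\sigma F(0,\sigma),\qquad Z=\Theta K,\qquad Y=\langle uF\rangle-\mu-Z .$$

The derivative of $\langle uF\rangle$ is $A-yU$, and $\dot Z=1/\Theta-yK$. Therefore

$$\dot Y=A-1/\Theta+y\dot D.\tag{10}$$

As measures on $(0,1)$, we have $d(A-yU)=-U\,dy$ and $d\dot Z=-K\,dy-(\eta/t)\dot Z\,dt$. Since $U=K$ on $\mathcal S$, it follows that $t\,d\dot Y=\eta\,dZ$. The quantities $Y$, $t\dot Y$ and $Z$ vanish as $t\to0$, so $t\dot Y-Y=\eta Z$. Also $Y(1)=\delta U(1)-\mu$. Solving this linear equation gives

$$\dot Y=\frac{\eta Z}t+\delta U(1)-\mu-\eta\int_t^1\frac Z{t'^2}dt'.\tag{11}$$

Now use $W/\Lambda=A-\Lambda Q$ and $\ddot D=\dot K-Q$. With $\Gamma=2\eta K/t$, Eqs. (10) and (11) give the sum rule

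$$\Xi\equiv\frac d{dt}(\Lambda\dot D)=\frac W\Lambda-S,\tag{12}$$

$$S=\Gamma\Theta+\frac{\Gamma\Delta}2-\frac\Delta{\Theta^2}+\delta U(1)-\mu-\eta\int_t^1\frac Z{t'^2}dt'.\tag{13}$$

On any interval where $y$ is strictly increasing, $W=\Lambda S$. The terms $-\mu$ and $\Gamma\Theta$ give the two contributions announced in the introduction.

As $t\to1$ we have $y\dot D=O(y\tau)\to0$. With $\delta=1$, Eqs. (10) and (11) then yield

$$c=(1+\zeta)\Big[1+\frac{2\eta e/\zeta+2e-\alpha\sigma p}\zeta\Big].\tag{14}$$

For $\sigma<0$ this implies $c-1\ge\zeta+\alpha|\sigma|p/\zeta\ge2\sqrt{\alpha|\sigma|p}$. The usual square root thus holds as a lower bound at every negative margin.

## III. The critical properties of the zero margin threshold

### A. The solution close to jamming

Constants $C$ depend only on $k$, and $a\asymp b$ means $a/C\le b\le Ca$.

**Theorem.** *Fix $k\ge2$. There are $\sigma_0,e_0,n_0,\vartheta>0$ and $t_0<1$ such that, if $0\le\sigma\le\sigma_0$ and $0<e(\alpha,\sigma)\le e_0$, every maximizer of Eq. (2) has the following properties.*

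*(i) The function $y$ is strictly increasing on $[t_0,1)$. In particular the solution is fullRSB.*

*(ii) One has $\sqrt e\asymp p\asymp\alpha-\alpha_J(\sigma)$, and*

$$2e\Big(\frac{2\eta}\zeta+1+\eta\Big)=\zeta^2+\alpha\sigma p,\qquad c=(1+\zeta)^2\Big(1-\frac{2\eta e}{\zeta^2}\Big).\tag{15}$$

*(iii) For $0<n\le n_0$, with $L=\sqrt n+p^{1/3}+\sigma$,*

$$h(n)\asymp L\,f(n),\qquad\frac{nL^{1-\vartheta}}C\le h(n)\le CnL^{1/2}.\tag{16}$$

We first draw the consequences.

**Contacts –** At $\sigma=0$, Eq. (15) gives $\zeta^3\sim4\eta e$ as $e\to0$, and

$$c-1\sim\frac32\Big(\frac{4(k-1)}k\,e\Big)^{1/3}\asymp p^{2/3}.\tag{17}$$

The threshold is therefore isostatic. At fixed $\sigma\in(0,\sigma_0]$ and $p\to0$, Eq. (15) gives instead $\zeta\asymp p/\sigma$ and $1-c\asymp\sigma^2$, so the threshold is hypostatic.

**Gaps and forces –** Take $\sigma=0$, and let $h_J,f_J$ be any joint subsequential limit of the quantile functions as $\alpha\downarrow\alpha_J(0)$. Then

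$$h_J(n)\asymp\sqrt n\,f_J(n),\qquad n^{(3-\vartheta)/2}/C\le h_J(n)\le Cn^{5/4}.\tag{18}$$

The exponents are defined by $h_J=n^{1/(1-\gamma)+o(1)}$ and $f_J=n^{1/(1+\theta)+o(1)}$. For spheres these powers are $1.70$ and $0.70$ to two decimals, and Eq. (18) excludes both. If either exponent exists, so does the other, and

$$\gamma=\frac{1-\theta}{3+\theta},\qquad\frac15\le\gamma<\frac13,\qquad0<\theta\le\frac13 .$$

Secs. III B–E prove the theorem.

### B. Uniform bounds

Assume $0\le\sigma\le1$ and $0<e\le1$. Then $\alpha\asymp1$, by Sec. II C. Multiply $\delta$, $\chi$ and $y$ by a common factor so that $\Lambda(0)=1$. This leaves $u_t$, $m$ and $\zeta$ unchanged and preserves Eqs. (3)–(13). Now $F(0,\sigma)\asymp1$, so $p\asymp\delta$ and $\mu\asymp\sigma$.

Let $I=\int_0^1dt/\Lambda^2$. Since $\Lambda\ge\lambda$, we have $I\le k^2K(1)=k^2U(1)$. The martingale $F_t=F(t,u_t)$ has diffusion coefficient at most $1/\Lambda$. Hence

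$$\mathbb EF_1^4\le C(F_0^2+I)^2\le C(\mathbb EF_1^2)^2 .$$

Because $F_1\ge0$, Hölder's inequality gives $\mathbb EF_1^2\le F_0^{2/3}(\mathbb EF_1^4)^{1/3}$, and so $\mathbb EF_1^2\asymp1$. It follows that

$$e\asymp\delta^2,\qquad I\le C,\qquad\int_0^1\frac{dq}{\lambda^2}\le C,\qquad\tau\le C\Lambda^2.\tag{19}$$

From here on $t\ge1/2$. Then $1\le\nu\le k$, $K\asymp\Gamma\asymp1$ and $\delta\le\Delta\le\delta+2\tau\Lambda$.

Let $j=P'/P$. Appendix B proves

$$-C\,\frac{\Lambda+u_+}{\Lambda^2}\le j\le2u_-+\frac2\Lambda\Big(1+2\int_0^t\frac{y\,dt'}{\sqrt{1-t'}}\Big),\tag{20}$$

$$P\le C/\Lambda\ \text{ everywhere},\qquad P\ge1/C\ \text{ for }|z|\le64.\tag{21}$$

By Eqs. (5) and (6), $\sqrt\tau\,w'\le\min(\frac12,\frac2{|z|})$, and $w$ rises from at most $1/4$ to at least $3/4$ on $|z|\le4$. Thus $\sqrt\tau\,w'$ reaches $1/16$ there, while it is at most $1/32$ at $z=64$. With Eq. (21) and the Cauchy–Schwarz inequality, this gives

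$$W\ge\tau^{1/2}/C,\qquad\langle w'^2\rangle\ge\tau^{-1/2}/C,\qquad\langle w''^2\rangle\ge\tau^{-3/2}/C.\tag{22}$$

### C. Full replica symmetry breaking

**The support approaches $t=1$ –** We claim that for each $\varepsilon>0$ there is $t_0<1$ such that, for all small enough $\sigma$ and $e$,

$$\zeta\le\varepsilon,\qquad\mathcal S\cap[1-\varepsilon,t_0]\ne\emptyset.\tag{23}$$

Take any sequence of maximizers with $\sigma,e\to0$, so that $\mu,\delta\to0$. Along a subsequence, $\lambda\to\lambda_\infty$ locally uniformly on $[0,1)$.

Suppose that $\lambda_*=\lambda_\infty(1^-)>0$. Eqs. (5) and (21) give $W\le C\sqrt\tau/\Lambda$. The sum rule then gives, locally uniformly,

$$\limsup\Xi\le C\sqrt\tau/\lambda_*^2-\lambda_*/C .$$

Integrating the sum rule from $t$ to $1$ and using Eq. (19) also gives $|\Lambda\dot D|\le C(\sqrt\tau+\delta)$. Together these imply $\liminf\dot D\ge\lambda_*\tau/C$ for $t$ near $1$. Since $|\dot D|\le C$, Fatou's lemma makes $D=-\int_t^1\dot D$ eventually negative. This contradicts Eq. (9).

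Hence $\lambda_*=0$. By Eq. (19), $\lambda_\infty\ge\sqrt{1-q}/C$, so its slope is unbounded. The limit of $y$ therefore has points of increase $t_*$ arbitrarily close to $1$. Each of them is a limit of points of $\mathcal S$.

At a point of $\mathcal S$, Eqs. (10) and (11) give $c\le\langle w\rangle\le1+\Delta/\Theta+C\Lambda$. Passing to the limit and then letting $t_*\to1$, we find $\limsup c\le1$. At $t=1$ the same equations give $c\ge(1+\zeta)(1-\mu)$, so $\zeta\to0$. The sequence was arbitrary, and Eq. (23) follows.

**Derivatives of $S$ –** Let $\tau,\zeta\le\varepsilon$, with $\varepsilon$ small. Then $\Delta\le3\varepsilon\Lambda$, so $\Theta\asymp\Lambda$. Eq. (7) gives $\dot\Theta=-y+O(\Lambda)$, $\dot\Delta=O(\Lambda)$ and $\dot\Gamma=O(\Lambda^{-2})$. Where $y$ is constant, it also gives $\ddot\Theta,\ddot\Delta=O(\Lambda/\tau)$ and $\ddot\Gamma=O(\Lambda^{-2}/\tau)$. Using $y\le\Lambda/\tau$ in Eq. (13), we get

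$$S=(1+O(\varepsilon))\Gamma\Lambda-\Delta/\Theta^2-\mu,\tag{24}$$

$$\dot S=-y(\Gamma+2\delta/\Theta^3)+O(1/\Lambda),\tag{25}$$

$$\ddot S=-6\delta y^2/\Theta^4+O\big(1/(\tau\Lambda)\big)\quad\text{where $y$ is constant}.\tag{26}$$

The constants do not depend on $\varepsilon$.

**Absence of plateaus –** Suppose that $y$ is constant on $(t_a,t_b)$, where $t_a\ge1-\varepsilon$ and both ends lie in $\mathcal S\cup\{1\}$. By Eq. (9), $\Xi$ has zero integral over this interval and is nonnegative at its ends. It therefore has an interior minimum with $\Xi\le0$. We work at that point. There $\mathcal D\Xi\ge0$, where

$$\mathcal D=\Lambda\,\partial_t^2-3y\,\partial_t .$$

Since $0\le W\le\Lambda S$ and $\mu\ge0$, Eq. (24) gives

$$W\le(1+C\varepsilon)\Gamma\Lambda^2,\qquad\Delta\le C\Lambda^3.\tag{27}$$

Eqs. (25) and (26) then yield

$$\mathcal DS=3\Gamma y^2-\frac{6\delta\Delta y^2}{\Theta^4}+O(1/\tau)\ge(3-C\varepsilon)\Gamma y^2-\frac C\tau.\tag{28}$$

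For constant $y$, Itô's formula gives

$$\dot Q=\langle\Psi'''^2+2y\Psi''^3\rangle,\qquad\ddot Q=\langle\Psi''''^2+12y\Psi''\Psi'''^2+6y^2\Psi''^4\rangle .$$

The second expression is the one used in [5] to compute the slope of $q(x)$. From $W/\Lambda=A-\Lambda Q$ we obtain

$$\mathcal D(W/\Lambda)=-\Lambda^2\ddot Q+6y\Lambda\dot Q-6y^2Q=-\langle w''^2+6r(2w-1)w'^2+6r^2\omega^2\rangle .$$

Integration by parts gives $\langle(2w-1)w'^2\rangle=\langle\omega w''+j\omega w'\rangle$. Completing the square gives

$$\tfrac34w''^2+6r\omega w''+6r^2\omega^2\ge-6r^2\omega^2\ge-\tfrac32r^2\omega .$$

Eqs. (19) and (20), with the bound on $w'$, give $jw'\ge-C/(\Lambda\sqrt\tau)$. Using Eqs. (22) and (27), we conclude that

$$\mathcal D(W/\Lambda)\le-\frac{\tau^{-3/2}}C+\frac32(1+C\varepsilon)\Gamma y^2+\frac{Cy}{\sqrt\tau}.$$

Subtracting Eq. (28), for small $\varepsilon$ we find

$$\mathcal D\Xi\le-\frac{\tau^{-3/2}}C-\Gamma y^2+\frac{Cy}{\sqrt\tau}+\frac C\tau\le-\frac{\tau^{-3/2}}C+\frac{C'}\tau<0 .$$

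This is a contradiction. With Eq. (23), it shows that $\mathcal S$ contains $[t_0,1)$, which is (i). Consequently $W=\Lambda S$ on $[t_0,1]$, and Eq. (27) holds throughout that interval.

### D. Energy, pressure and contacts

Since $W(1)=0$, we have $S(1)=0$. In the original units this is the first relation of Eq. (15). Inserting it in Eq. (14) gives the second. For $\eta=0$ they reduce to the two relations found in [5] for the linear perceptron.

We already know that $\sqrt e\asymp\delta\asymp p$. In the original units, $\Psi(0,\sigma)\asymp p$ is a subgradient of the convex function $\alpha\mapsto e$. Thus $\partial_\alpha e\asymp\sqrt e$ almost everywhere. Integrating from $\alpha_J$ completes the proof of (ii).

### E. Small forces and small gaps

**Slow decay of the susceptibility –** By Eq. (4), the derivative of $W/\Lambda$ is $\langle2rw\omega-w'^2\rangle/\Lambda$. Equating it with Eq. (25), we find almost everywhere on $[t_0,1)$

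$$\langle w'^2\rangle=r\big(2\langle w\omega\rangle+R\big)+O(1),\qquad R=\Lambda^2(\Gamma+2\delta/\Theta^3)\ge(1-C\varepsilon)W.\tag{29}$$

Since $1+2w\ge2\sqrt{3\omega}$, Eq. (6) gives $\tau w'^2\le\frac{\sqrt3}4\omega(1+2w)$. Also $\tau/W\le C\sqrt\varepsilon$ by Eq. (22). As $\sqrt3/4<0.45$, we can fix $\varepsilon$ so small that $\tau r\le0.45$ on $[t_0,1)$.

From now on constants may depend on $t_0$, which itself depends only on $k$. For all $t_1\le t_2<1$ we have

$$\Lambda(t_1)\le C\Lambda(t_2)\Big(\frac{1-t_1}{1-t_2}\Big)^{0.45}.\tag{30}$$

**The matching region –** Let $t\ge t_0$ and $P_0=P(t,0)$. By Eq. (30), the last term of Eq. (20) is at most $C/\sqrt\tau$. Hence $P\le P_0e^{C|z|}$ everywhere, and $P\asymp P_0$ on any fixed range of $z$.

Condition on $u_t=z\sqrt\tau$. For $z<0$, the drift is negative, so

$$\mathbb P(u_1\ge-\sqrt\tau)\le\Phi(z+1).\tag{31}$$

For $z>0$, use $d(u/\Lambda)=(dB-rG\,dt)/\Lambda$. By Eq. (5), $G(t',u)\le\sqrt{1-t'}$ for $u\ge0$. Up to the first visit to zero, Eq. (30) therefore bounds the total variance by $C\tau/\Lambda^2$ and the total drift by $C\sqrt\tau/\Lambda$. Hence

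$$\mathbb P(F_1\le\sqrt\tau/\Lambda)\le Ce^{-z^2/C}.\tag{32}$$

These estimates imply $\omega\le Ce^{-z^2/C}$. For $z>0$, the reason is that $w$ is a supermartingale, so $w\ge\mathbb P(u_1>0)$. For $z<0$, convexity gives $w\le m(t,u+\sqrt\tau)/\sqrt\tau$, and Eq. (5) applies. Combining this with Eq. (6) and the argument for Eq. (22), we get

$$W\asymp\sqrt\tau P_0,\qquad\langle w'\rangle\asymp P_0,\qquad\langle w'^2\rangle\asymp P_0/\sqrt\tau.\tag{33}$$

**Quantiles –** Integrating Eqs. (31) and (32) against $P$ gives

$$\mathcal N_g(\sqrt\tau)\le CW,\qquad\mathcal N_f\big(\sqrt\tau/(C\Lambda)\big)\le CW .$$

Conversely, take $|z|\in[z_0,z_0+1]$ with $z_0$ a large constant. With probability at least $1/2$, $u_1$ has the sign of $z$. The conditional means of the final gap and of $F_1$ are $G\le C\sqrt\tau$ and $F\le C\sqrt\tau/\Lambda$. Markov's inequality gives

$$\mathcal N_g(C\sqrt\tau)\ge W/C,\qquad\mathcal N_f(C\sqrt\tau/\Lambda)\ge W/C .$$

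Moreover, Eqs. (22), (25), (29) and (33) give

$$-\dot W=r(W+R)+O(1)\ge\tfrac14\langle w'^2\rangle\ge W/(C\tau).$$

Any fixed factor in $W$ can therefore be gained or lost by changing $\tau$ by a fixed factor. By Eq. (30), this changes $\Lambda$ by a bounded factor. For small $n$, choose $t$ with $W(t)=n$. We obtain

$$h(n)\asymp\sqrt\tau\asymp n/P_0,\qquad f(n)\asymp\sqrt\tau/\Lambda.\tag{34}$$

Eq. (24), with $S=n/\Lambda$ and $\tau\le Cn$, reads $\Lambda\asymp n/\Lambda+p/\Lambda^2+\sigma$. Thus $\Lambda\asymp L$, which proves the first relation of Eq. (16).

**Growth of $P_0$ –** By Eq. (34), it remains to show that

$$\Lambda^{-1/2}/C\le P_0\le C\Lambda^{\vartheta-1}.\tag{35}$$

Eq. (4) and an integration by parts give

$$\frac d{dt}\langle w'\rangle=\frac r2\langle w'\rangle+\frac{3r}2\langle j\omega\rangle.\tag{36}$$

By Eq. (20), $\langle j\omega\rangle\ge-CP_0\sqrt\tau/\Lambda$. By Eq. (30), $r\sqrt\tau/\Lambda\le C\tau^{-0.95}$, which is integrable. So $\log(\sqrt\Lambda\langle w'\rangle)$ is bounded below, and this is the lower bound.

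For the upper bound, let $g(t,u)=\partial_u\mathbb P(u_1>0\mid u_t=u)$. It satisfies $\mathcal Lg=rwg$. It is a probability density in $u$, with Gaussian tail probabilities in $z$ by Eqs. (31) and (32). Hence $\langle g\rangle\asymp P_0$, and half of the mass of $g$ lies in a fixed range $|z|\le z_0$.

On that range $1-w\ge1/C$. Indeed, convexity of $G$ and Eq. (5) give, for any $z_1>z_0$,

$$(1-w)(z_1-z_0)\ge\phi(z_0)-z_0\Phi(-z_0)-1/z_1,$$

and the right side is positive for large $z_1$. It follows that $\frac d{dt}\langle g\rangle\le(1-\vartheta)r\langle g\rangle$ for some $\vartheta>0$. This proves Eq. (35) and the theorem. ∎

### F. An estimate of the exponents

This subsection is not rigorous. Assume the scaling form of [5], with $y\propto\tau^{-1/\kappa}$ and $P_0\propto\tau^{-a/\kappa}$. Eqs. (1) and (3) do not involve $k$, so the eigenvalue $a(\kappa)$ is the same as for spheres. Only the closing condition changes. Where $W\propto\Lambda$ gave $a=1-\kappa/2$, the relation $W\propto\Lambda^2$ gives

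$$a=2-\tfrac32\kappa .$$

To first order in $\kappa-1$, one has $\sqrt\tau\,j=(\kappa-1)\Phi(1-\Phi)/\phi$. Eq. (36) then yields

$$a(\kappa)\approx\frac{\kappa-1}2+\frac32(\kappa-1)^2\int\frac{\Phi^2(1-\Phi)^2}\phi\,dz,$$

where the integral is about $0.3231$. With the sphere condition this truncation gives $\kappa\approx1.4161$, against the known value $1.41574$. With the new condition it gives, for every $k\ge2$,

$$\kappa\approx1.236,\qquad\gamma\approx0.235,\qquad\theta\approx0.239 .$$

## IV. Conclusions

Within the replica solution, non-convexity, isostaticity and fullRSB together do not determine the critical behavior at jamming. Random homogeneous inequalities have all three properties, yet they obey Eqs. (17) and (18). What distinguishes them is that the term $\mu$ in the sum rule vanishes.

The new exponents, if they exist, violate the stability bound $\gamma\ge1/(2+\theta)$ of [2]. Our interpretation is as follows. That bound relies on the definite sign of the second order term along the soft mode released by opening a contact. At zero margin this term has zero mean, and only its weaker fluctuations can destabilize the state.

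Two steps remain open. The first is convergence to the scaling solution of Sec. III F. The second is a microscopic proof of Eq. (2) and of the associated distributions for $k\ge2$. The analogous steps for the linear model are carried out in [10], the first with computer assistance. We also expect the same scaling in other models where a glassy jamming line turns from isostatic to hypostatic. Eq. (17) has no adjustable parameter and can be compared directly with numerical minimization.

## Appendix A: Bounds on $m$ and its derivatives

The function $m$ solves $\dot m+\frac12m''+rm(1-m')=0$, with $m(1,u)=u_+$. The two bounds on $m$ in Eq. (5) solve this equation for $r=0$ and $r=1/\tau$ respectively. Both have $m(1-m')\ge0$, so the comparison principle applies.

The ratio $\mathcal M=\phi(z)/\Phi(-z)$ satisfies $\mathcal M(\mathcal M-z)=\mathcal M'\le1$. This gives $mG\le\tau$. For $u>0$ it follows that $G\le\tau/u$. Convexity then gives $1-w\le2G(t,u/2)/u\le4/z^2$. For $u<0$, exchange the roles of $m$ and $G$.

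To prove Eq. (6), let $J(w)=\sqrt{3/2}\,\omega^{3/4}$ and $s=\sqrt\omega$. Then

$$\frac{\omega J_w}J=\frac34(1-2w),\qquad-JJ_{ww}=\frac9{32s}+\frac{9s}8\ge\frac98 .$$

Since $3w\ge3s^2\ge2s-\frac13$, we also have

$$-JJ_{ww}+3w\ge\frac9{32s}+\frac{25s}8-\frac13\ge\frac{15}8-\frac13>\frac32 .$$

Interpolating between these two inequalities, for $b=\tau r\in[0,1]$ we get

$$-JJ_{ww}\ge1+b\big(\tfrac12-3w\big).\tag{A1}$$

Set $T=w'-J(w)/\sqrt\tau$. Where $T\ge0$, concavity of $J$ and Eq. (A1) give

$$\mathcal L\frac J{\sqrt\tau}\le\frac J{\tau^{3/2}}\Big[\frac12-\frac{3b}4(1-2w)+\frac{JJ_{ww}}2\Big]\le r(3w-1)\frac J{\sqrt\tau}.$$

Hence $\mathcal LT\ge-rT$ there, and $T_+/\Lambda$ is a local submartingale from any starting point.

First take the smoothed final condition $w(1,u)=\Phi(u/\varsigma)$. Then $T_+$ is bounded and tends to zero along every path as $t\to1$. So $T\le0$ everywhere. Letting $\varsigma\to0$ proves Eq. (6).

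## Appendix B: Bounds on $P$

For a trial function $\psi(t,u)$, let $\ell=(u+\psi)/t$ and $V=P'+\ell P$. Eq. (3) gives

$$\dot V=\tfrac12V''+r(mV)'+(rw-\ell')V+P\mathcal B/t,$$

$$\mathcal B=\dot\psi-\tfrac12\psi''+\psi'\ell-r\big[m+uw+(m\psi)'-tw'\big].$$

Start from a Gaussian of mean $\sigma$ and small variance $\varsigma$, and replace each explicit $t$ by $t+\varsigma$. Initially $V=(\sigma+\psi)P/\varsigma$. If this quantity and $\mathcal B$ have the same constant sign, the maximum principle gives $V$ that sign. We then let $\varsigma\to0$.

**Lower bound on $j$ –** Take

$$\psi=\frac{\rho(t)}\Lambda\sqrt{1+\frac{u_+^2}{\Lambda^2}},\qquad\dot\rho=\frac{3\rho}{2\Lambda^2}+3y,\qquad\rho(0)=1 .$$

By Eq. (19), $\rho\le C$. We have $\dot\psi=\dot\rho\psi/\rho+r(u\psi)'$, $\psi''\le\rho/\Lambda^3$ and $\psi'\ell\ge0$. Eq. (5) gives

$$(m\psi)'-(u\psi)'\le G\psi'\le\rho\tau/\Lambda^3,\qquad m+uw\le2u_++1 .$$

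Since $r\tau\le1$ and $\Lambda\le1$, it follows that $\mathcal B\ge0$. So $j\ge-\ell$, which is the lower bound in Eq. (20).

**Upper bound on $j$ –** Take $\psi=-\rho(t)$, now with $\dot\rho=r(\rho+2/\sqrt\tau)$ and $\rho(0)=1$. We have $u_-w\le m(t,0)\le\sqrt\tau$ and $w'\le1/(2\sqrt\tau)$, so $\mathcal B\le0$. Solving for $\rho$ gives the upper bound in Eq. (20).

**Bounds on $P$ –** At $t=1/2$, Eq. (20) reads $-C(1+u_+)\le j\le C(1+u_-)$. Since $P$ is normalized and has bounded second moment, $P(\frac12,\cdot)$ is bounded above, and bounded below on compact sets. The upper bound in Eq. (21) follows because $\Lambda\sup_uP$ is nonincreasing.

For the lower bound, the Feynman–Kac formula gives $P(t,u)\ge\mathbb EP(\frac12,\tilde u_{1/2})$. Here $\tilde u$ is the diffusion run backward in time from $(t,u)$ with drift $rm$. Eq. (5) gives $um\le u^2+\tau$, so Itô's formula yields

$$\mathbb E\tilde u_{1/2}^2\le u^2/\Lambda(t)^2+3I .$$

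By Eq. (19) this is bounded for $|z|\le64$. Chebyshev's inequality completes the proof of Eq. (21).

## References

[1] C. S. O'Hern, L. E. Silbert, A. J. Liu and S. R. Nagel, Phys. Rev. E **68**, 011306 (2003).

[2] M. Wyart, Phys. Rev. Lett. **109**, 125502 (2012).

[3] P. Charbonneau, J. Kurchan, G. Parisi, P. Urbani and F. Zamponi, J. Stat. Mech. P10009 (2014).

[4] S. Franz and G. Parisi, J. Phys. A **49**, 145001 (2016).

[5] S. Franz, G. Parisi, M. Sevelev, P. Urbani and F. Zamponi, SciPost Phys. **2**, 019 (2017), arXiv:1702.06919.

[6] S. Franz, S. Hwang and P. Urbani, *Jamming in multilayer supervised learning models*, arXiv:1809.09945.

[7] B. L. Annesi, E. M. Malatesta and F. Zamponi, *Exact full-RSB SAT/UNSAT transition in infinitely wide two-layer neural networks*, arXiv:2410.06717.

[8] C. Brito, H. Ikeda, P. Urbani, M. Wyart and F. Zamponi, *Universality of jamming of non-spherical particles*, arXiv:1807.01975.

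[9] G. Parisi and F. Zamponi, *A proof of an identity for the critical exponents of jamming*, arXiv:2606.03300.

[10] OpenAI, *Microscopic jamming in the negative spherical perceptron*, preprint (2026), github.com/openai/math.

[11] A. Auffinger and W.-K. Chen, Commun. Math. Phys. **335**, 1429 (2015).
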